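\documentclass[acmsmall,screen,nonacm]{acmart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}

\newcommand{\Stand}{\textsc{Standby}}
\newcommand{\Lag}{\textsc{LAG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\setcopyright{none}

\begin{document}

\title{\Stand: The Approximation Threshold of Work-Conserving Online Assignment with Reusable Resources}
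\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tasks arrive i.i.d., and each must be given $k$ free servers whenever that many exist. The servers earn match scores and return after a service duration. Gurushankar recently proved that an index policy is optimal for this problem in a mean-field limit, under a global attractor assumption. We ask what an efficient policy can guarantee in the unscaled system, where no two servers need be alike.

The answer is governed by $\gamma_k=1-k^ke^{-k}/k!$. Fix any load below one, and suppose that durations share a time scale. We give a polynomial-time work-conserving policy, \Stand, that earns a $\gamma_k-\varepsilon$ fraction of the optimal reward when $k=1$, when durations are deterministic, or when the servers of a task return independently. Achieving $\gamma_k+\varepsilon$ at every load below one is NP-hard. When the $k$ servers share one random duration, we show that the best efficient ratio is $1-\Theta(1/\sqrt{k})$ at every fixed load.

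If tasks may be left understaffed, \Stand\ earns $\gamma_k-\varepsilon$ at all loads, for shared or independent durations. For three reviewers per paper $\gamma_k\approx0.776$, where the previous guarantee was $1/2$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A journal that receives a submission must find three reviewers for it. Each reviewer has a match score for the paper and is unavailable until the report is written. The editor cannot skip a paper because its matches are poor. Call routing and emergency dispatch have the same structure: servers differ in quality, they are reusable, and service is mandatory.

Gurushankar~\cite{lag} formulates this problem and derives an index policy, \Lag, from an occupancy-measure linear program, OCC-LP. Under a global attractor assumption, \Lag\ is optimal in a limit where each server has $mn$ copies, $m$ tasks arrive per step, and each task takes $nk$ servers. The applications and the main experiments, however, have $m=n=1$. A large journal has many different reviewers and no copies of any of them. \Lag\ earns 83--99\% of the LP bound in those experiments, but no guarantee is known in this regime, for \Lag\ or for any other policy.

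We determine what can be guaranteed there in polynomial time.

\subsection{Model}
\label{subsec:model}

We use the model of~\cite{lag}. There are $R$ servers, $V$ task types, and scores $s_{vr}\ge0$.

\begin{description}
\item[\textnormal{(A1) Arrivals.}] The types $v_0,v_1,\ldots$ are i.i.d. Type $v\in[V]$ has probability $\lambda_v>0$. With probability $1-\Lambda$, where $\Lambda=\sum_v\lambda_v$, nothing arrives.
\item[\textnormal{(A2) Durations.}] A server assigned to a type-$v$ task at step $t$ is free again at step $t+D$, where $D$ is distributed as $D_v\in\{1,\ldots,d\}$. Durations are drawn and observed just after the assignment. With \emph{shared durations}, as in~\cite{lag}, the $k$ servers of a task receive the same draw. With \emph{independent durations}, each has its own.
\item[\textnormal{(A3) Work conservation.}] If at least $k$ servers are free, the task must receive exactly $k$ of them, and the reward is the sum of their scores. Otherwise the task is dropped.
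\end{description}

The two duration models coincide if $k=1$ or if every $D_v$ is deterministic. Let $\OPT$ be the supremum, over online work-conserving policies started with all servers free, of the $\limsup$ of the expected average reward per step. The \emph{load} is $\frac kR\sum_v\lambda_v\E[D_v]$. The laws of the $D_v$ are given as tables, so the input has size at least $R+V+d$.

We make one assumption on the durations.

\begin{assumption}[Common time scale]\label{assum:scale}
For a constant $\kappa\ge1$, we have $\Pr[D_v\le x]\le\kappa x/d$ for all $v$ and all $x\ge0$.
\end{assumption}

This allows arbitrary type-dependent laws on $[d/\kappa,d]$, uniform laws on $\{1,\ldots,d\}$, and geometric laws of mean at least $d/\kappa$ truncated at $d$. It always holds with $\kappa=d$. A \emph{$(k,\kappa,\rho)$-instance} is one that satisfies Assumption~\ref{assum:scale} and has load at most $\rho$.\footnote{In~\cite{lag} a server is free again at step $t+D+1$. Adding one to $D$ and to $d$ converts that convention to ours. This preserves $\kappa$ and raises the load by at most $k/R$.} For $\rho<1$, integrating the assumption gives
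\begin{equation}\label{eq:mean}
\E[D_v]\ge\frac d{2\kappa},\qquad\text{and hence}\qquad k\Lambda d\le2\kappa R .
\end{equation}

\subsection{Why This Problem Is Hard}
\label{subsec:hard}

First, OCC-LP is too weak a benchmark. Take one type with $\lambda=1/d$ and $D=d$, with $2k$ servers of score one and $kd$ servers of score zero. OCC-LP has value $k/d$. In $d$ consecutive steps any policy earns at most $k\,\E\min\{2,\Bin(d,1/d)\}$, which tends to $(2-3/e)k<0.9k$. So no comparison with OCC-LP can give a ratio that tends to one with $k$. A better benchmark must react to the arrival history, and its natural description has exponential size.

Second, work conservation rules out the usual rounding. A standard way to keep servers independent is to let them propose to tasks and to idle those that lose. But then other tasks are short of proposers, and (A3) forces us to staff them anyway. At high load there are too few servers to do both. The system also cannot be emptied in order to recover from an unlucky event.

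\subsection{Our Contributions}
\label{subsec:contributions}

Define
\[
\psi_k(x)=\frac1k\,\E\min\{k,\Poi(kx)\},\qquad \gamma_k=\psi_k(1)=1-\frac{k^ke^{-k}}{k!}\ge1-\frac1{\sqrt{2\pi k}} .
\]
The first values are $\gamma_1\approx0.632$, $\gamma_2\approx0.729$ and $\gamma_3\approx0.776$. The function $\psi_k$ is concave, nondecreasing and $1$-Lipschitz, with $\psi_k(0)=0$.

\begin{theorem}[Informal; see Theorems~\ref{thm:main} and~\ref{thm:hard}]\label{thm:informal}
Suppose Assumption~\ref{assum:scale} holds with a fixed $\kappa$.
\begin{enumerate}
\item[(a)] With independent durations, the ratio $\gamma_k-\varepsilon$ is achievable in polynomial time at every fixed load below one, and $\gamma_k+\varepsilon$ is NP-hard at some such load. The same holds with shared durations if $k=1$ or if durations are deterministic.
\item[(b)] With shared random durations and any fixed $\rho\in(0,1)$, the best polynomial-time ratio is at least $\max\{1-1/e,\ 1-\frac1{(1-\rho)\sqrt{2\pi k}}\}$. The ratio $1-c/\sqrt k$ is NP-hard, for an absolute constant $c>0$.
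\end{enumerate}
\end{theorem}

To our knowledge these are the first constant-factor guarantee and the first hardness of approximation for the work-conserving problem. They involve no copies of servers and no attractor or non-degeneracy condition. Two ideas give the policy.

\paragraph{An approximation scheme for the fractional problem.}
Our benchmark lets servers be divided, but enforces their capacity on every sample path. We solve it to any fixed accuracy by averaging a constant number of index policies. Like \Lag, each ranks servers by score minus price. Here the prices are random: they forecast the congestion caused by the preceding policies. The number of policies does not depend on $R$, $V$, $d$ or the range of the scores.

\paragraph{Work-conserving rounding.}
Proposers that lose go on standby, and staff the next tasks that are short of proposers and have a similar duration law. Their idle time is thus used for work that must be done anyway, and the servers remain exactly independent given the arrivals.

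\medskip
The result identifies a threshold and is not a practical algorithm, since the degree of the polynomial is a very large constant. For shared random durations with $k\ge2$, we determine the order of the loss but not its exact value.

\section{Related Work}
\label{sec:related}

We discuss guarantees for reusable resources (Section~\ref{sec:rw-reuse}), relaxations of stochastic control problems (Section~\ref{sec:rw-frac}), and the coverage problems in which $\gamma_k$ is already known to appear (Section~\ref{sec:rw-cover}).

\subsection{Online Assignment}\label{sec:rw-reuse}

With known arrival laws, general scores and unit capacities, the best guarantee we know of is $1/2$. Dickerson et al.~\cite{dickerson} prove it for one server per task, Sumita et al.~\cite{sumita} for several, and Rusmevichientong, Sumida and Topaloglu~\cite{rst} for assortments. These results allow time-varying arrivals and arbitrary durations, but their policies may decline tasks. For adversarial arrivals and a common deterministic duration, Bei, Tang and Wu~\cite{btw} and Cheng~\cite{cheng} are among the recent works that pass $1/2$. Cheng attains $1-1/e$ when the reward depends only on the server.

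Approximating the optimal online policy has mostly been studied for resources that do not return. Papadimitriou et al.~\cite{ppsw} beat $1/2$ and prove PSPACE-hardness. Later work obtains $1-1/e$~\cite{bdm} and $0.678$~\cite{bdpsw}, and Braun et al.~\cite{bkps} obtain $0.5115$ when an arrival takes several offline agents. We take from Braverman, Derakhshan and Molina Lovett~\cite{bdm} the idea of discarding losing proposers to control correlations.

\subsection{Mean-Field and Multistage Relaxations}\label{sec:rw-frac}

The analysis of \Lag\ follows Weber and Weiss~\cite{ww} and Verloop~\cite{verloop}. Hong et al.~\cite{hong} avoid the attractor assumption for restless bandits by letting arms follow simulated trajectories. Brown and Zhang~\cite{bz} use multipliers that depend on the history of a shared signal, and our benchmark is a relaxation of this kind. These works let the per-step budget grow with the system, whereas our $k$ is fixed.

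Cetin, Chen and Goldberg~\cite{ccg} and Zhang and Jaillet~\cite{zj} solve multistage programs on the fly by nested simulation, and we compute prices in the same way. The matching result of~\cite{ccg} assumes bounded degrees and weights, which we do not have. Our iteration combines virtual queues~\cite{neely} with repeated greedy passes, in the spirit of multi-pass streaming matching~\cite{kapralov}.

\subsection{Multi-Coverage}\label{sec:rw-cover}

The constant $\gamma_k$ is the correlation gap of a uniform matroid~\cite{yan}. It is also the threshold of maximum multi-coverage, by Feige~\cite{feige} for $k=1$ and by Barman et al.~\cite{bfgg,bff} in general. We show that work conservation embeds multi-coverage in the assignment problem. Tasks of score zero fix the number of free servers, and the policy must choose which ones they are.

\section{Our Proposed Policy}
\label{sec:policy}

Fix a $(k,\kappa,\rho)$-instance with some positive score, and let $\delta=1-\rho>0$. The construction depends on an integer $M\ge1$ and a rational $\xi\in(0,1)$, both chosen in Section~\ref{sec:standby}. Take $\kappa$ to be an integer, and set
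\[
A=10\kappa M,\qquad \beta=\frac{\xi^2}{30A^2},\qquad \nu=\Bigl\lceil\frac{15\kappa}{\beta^5}\Bigr\rceil .
\]
Constants in $O(\cdot)$, and the meaning of ``$R$ large'', depend only on $k,\kappa,\rho,M,\xi$. Quantities indexed by $v_t$ are zero when nothing arrives. Proofs omitted from this section are in Appendix~\ref{app:plans}.

\subsection{Windows and Holds}\label{sec:windows}

Divide time into \emph{windows} of $w=\max\{1,\lfloor d/\nu\rfloor\}$ steps, and let $i(t)=\lfloor t/w\rfloor$ be the window of step $t$. A \emph{stage} has $\Delta=w\lceil d/w\rceil$ steps. An \emph{epoch} has $T=M\Delta$ steps and $I=T/w$ windows. Then $d\le\Delta\le2d$ and $\Delta/w\le2\nu$, so $I$ is bounded by a constant. By~\eqref{eq:mean}, $k\Lambda T\le AR$.

Let $N(D)=1+\lceil(D-1)/w\rceil$. A server assigned at any step of window $i$ with duration $D$ is free at the start of window $i+N(D)$. Define the \emph{hold} $H_v\in\{1,\ldots,\Delta/w+1\}$ by letting $\Pr[H_v>j]$ be $\Pr[N(D_v)>j]$ rounded up to a multiple of $\nu^{-2}$. Fix a coupling with $H_v\ge N(D_v)$. Types with the same hold law form a \emph{class}, and the number of classes is bounded by a constant. We have
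\begin{equation}\label{eq:hold}
\E[H_v-N(D_v)]\le3/\nu,\qquad \E[D_v]\le w\,\E[H_v]\le(1+\beta)\E[D_v].
\end{equation}
For the last bound, note that $N(D)=D$ if $w=1$. Otherwise $wN(D)\le D+2w$ and $w\le d/\nu$, and~\eqref{eq:mean} applies.

\subsection{Fractional Plans: The Benchmark}\label{sec:plans}

Plans come in two modes. In \emph{averaged mode}, $\cF_t$ is generated by the types and by auxiliary random seeds up to step $t$, and we set
\[
\bar F_t(x)=\Pr[D_{v_t}>x\mid v_t],\qquad f_t(j)=\Pr[H_{v_t}>j\mid v_t].
\]
In \emph{realized mode}, used only for shared durations, the task at step $t$ has a coupled pair $(D_t,H_t)$. Then $\cF_t$ also contains the pairs of the steps before $t$, and we set $\bar F_t(x)=\one[D_t>x]$ and $f_t(j)=\one[H_t>j]$. In both modes, $f_t(j)=0$ for $j<0$.

\begin{definition}[Plan]\label{def:plan}
A \emph{plan} of horizon $L\le T$ is a family of $\cF_t$-measurable variables $a_{tr}\in[0,1]$, for $0\le t<L$, with $\sum_ra_{tr}\le k\,\one[\text{a task arrives at }t]$. Its \emph{value}, \emph{deficit} and \emph{window loads} are
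\[
\val(a)=\E\sum_{t,r}s_{v_tr}a_{tr},\qquad \dfc(a)=k\Lambda L-\E\sum_{t,r}a_{tr},\qquad X_{ir}(a)=\sum_ta_{tr}f_t(i-i(t)).
\]
It is \emph{feasible} if $\sum_{\tau\le t}a_{\tau r}\bar F_\tau(t-\tau)\le1$ for all $t,r$. It is \emph{padded} if $X_{ir}(a)\le1$ for all $i,r$. Both conditions must hold on every sample path.
\end{definition}

Errors are measured against a small static LP. For $\theta\in(0,1]$, let
\[
U(\theta)=\max\Bigl\{T\sum_{v,r}\lambda_vs_{vr}b_{vr}\ :\ \sum_rb_{vr}\le k,\ \ T\sum_v\lambda_vb_{vr}\le\theta,\ \ 0\le b_{vr}\le\theta\Bigr\},\qquad U=U(1).
\]
An optimal $b$ and an optimal dual solution $(\ell,q,y)\ge0$ satisfy
\begin{gather}
s_{vr}\le\ell_v+q_r+y_{vr},\qquad \sum_rs_{vr}b_{vr}\ge k\ell_v,\label{eq:dual}\\
kT\sum_v\lambda_v\ell_v+\theta\sum_r\Bigl(q_r+T\sum_v\lambda_vy_{vr}\Bigr)=U(\theta)\le U.\label{eq:dualvalue}
\end{gather}
The second part of~\eqref{eq:dual} is complementary slackness: $\ell_v>0$ forces $\sum_rb_{vr}=k$, and $b_{vr}>0$ forces $s_{vr}\ge\ell_v$.

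\begin{lemma}\label{lem:bounded}
If $a$ is feasible or padded, then $\E\sum_ta_{tr}\le A$ for every $r$, and $\val(a)\le AU$.
\end{lemma}

Let $\Gamma=\max\{\OPT,\ \delta U/(16T)\}$. The second term will turn errors proportional to $U$ into relative errors.

\begin{lemma}[Benchmark]\label{lem:benchmark}
For $R$ large and every $L\le T$, there is a feasible plan $a^*$ of horizon $L$ with $\val(a^*)\ge(1-\beta)L\Gamma$ and $\dfc(a^*)=O(1)$.
\end{lemma}

\subsection{Computing a Plan from Random Prices}\label{sec:prices}

Throughout this subsection, $b$ and $(\ell,q,y)$ are optimal for $U(\beta^2)$.

We first show that overloading a server has a bounded cost. The \emph{truncation} $a^-$ of a plan $a$ is defined in time order by
\[
a^-_{tr}=\min\Bigl\{a_{tr},\ 1-\sum_{\tau<t}a^-_{\tau r}f_\tau(i(t)-i(\tau))\Bigr\},\qquad e_{tr}=a_{tr}-a^-_{tr}.
\]
Each $f_\tau$ is nonincreasing on $j\ge0$, so $a^-$ is a padded plan. If server $r$ is truncated in window $i$, then $X_{ir}(a^-)=1$. Therefore
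\begin{equation}\label{eq:trunc}
\sum_{t:\,i(t)=i}e_{tr}\le(X_{ir}(a)-1)^+ .
\end{equation}

\begin{lemma}[Repair]\label{lem:repair}
Any plan $a$ can be converted online, in polynomial time, into a padded plan of value at least
\[
\val(a)-\E\sum_{t,r}(q_r+y_{v_tr})\,e_{tr}-3\beta AU .
\]
\end{lemma}

\begin{proof}
Let $e_t=\sum_re_{tr}\le k$. We reroute this mass along $b$:
\[
c_{tr}=\frac{e_t}k\,b_{v_tr}\,\one\Bigl[\sum_{\tau<t}b_{v_\tau r}\le\beta\Bigr].
\]
Then $\sum_rc_{tr}\le e_t$ and $\sum_tc_{tr}\le\beta+\beta^2\le2\beta$. So $(1-2\beta)a^-+c$ is a padded plan. The indicator is independent of $v_t$, and by Markov's inequality it vanishes with probability at most $\beta$. The second part of~\eqref{eq:dual} then gives $\val(c)\ge\E\sum_te_t\ell_{v_t}-\beta U$. The first part gives $\val(a^-)\ge\val(a)-\E\sum_{t,r}(\ell_{v_t}+q_r+y_{v_tr})e_{tr}$. The terms in $\ell$ cancel. Scaling $a^-$ costs at most $2\beta AU$ by Lemma~\ref{lem:bounded}.
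\end{proof}

Next, holding servers slightly too long costs little. The proof runs a feasible plan on a slower clock, which is possible because arrivals are i.i.d.

\begin{lemma}[Padding]\label{lem:padding}
Let $L\le T$ and $L'=\lceil L/(1+\beta)\rceil$. For every feasible plan $a^*$ of horizon $L'$, there is a padded plan of horizon $L$ and value at least $\val(a^*)-4\beta AU$.
\end{lemma}

We now optimize over padded plans of horizon $L$, a multiple of $w$. Sums over $i$ run over the $L/w$ windows. Define the random weights
\[
W_{ir}=q_r+\sum_{t:\,i(t)=i}y_{v_tr},\qquad \overline W=\E\sum_{i,r}W_{ir}\le\frac{IU}{\beta^2},
\]
where the bound follows from~\eqref{eq:dualvalue}. Let $J=\lceil3I/\beta^3\rceil^2$ and $\eta=J^{-1/2}$.

\begin{definition}[Passes]\label{def:passes}
Let $Y^0=0$. For $j=1,\ldots,J$, \emph{pass} $j$ is the following plan $a^j$ with values in $\{0,1\}$. Let $X^{j,t}$ be the window loads of its decisions before step $t$. Define
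\[
C^j_{tr}=\eta\sum_iW_{ir}\,f_t(i-i(t))\Bigl(Y^{j-1}_{ir}+X^{j,t}_{ir}+\tfrac12f_t(i-i(t))\Bigr),\qquad P^j_{tr}=\E[C^j_{tr}\mid\cF_t].
\]
At an arrival, the pass computes simulation estimates $\hat P^j_{tr}$ of these prices. It takes the set of at most $k$ servers that maximizes the sum of the indices $s_{v_tr}-\hat P^j_{tr}$, regardless of availability. After the pass, set $Y^j=(Y^{j-1}+X(a^j)-1)^+$ coordinatewise.
\end{definition}

The variable $Y^{j-1}$ depends on the whole sample path, but $P^j_{tr}$ does not. All $J$ passes can therefore run side by side as tasks arrive.

\begin{lemma}[Simulation]\label{lem:simulation}
The passes can be run online in polynomial time, with $\E\sum_{t,r}|\hat P^j_{tr}-P^j_{tr}|\le\beta U/2$ for every $j$.
\end{lemma}

\begin{lemma}[Convergence]\label{lem:passes}
The average $\bar a=\frac1J\sum_ja^j$ satisfies, for every padded plan $a^\circ$ of horizon $L$,
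\[
\val(\bar a)-\E\sum_{i,r}W_{ir}(X_{ir}(\bar a)-1)^+\ \ge\ \val(a^\circ)-\beta U .
\]
\end{lemma}

\begin{proof}
Let $\Phi(Y)=\frac\eta2\sum_{i,r}W_{ir}Y_{ir}^2$. Fix $j$ and write $z=Y^{j-1}+X(a^j)$. At each step, $a^j$ maximizes the estimated index sum over all fractional choices as well. Both $a^j_{tr}$ and $a^\circ_{tr}$ are $\cF_t$-measurable, so Lemma~\ref{lem:simulation} gives
\[
\val(a^j)-\E\sum_{t,r}a^j_{tr}C^j_{tr}\ \ge\ \val(a^\circ)-\E\sum_{t,r}a^\circ_{tr}C^j_{tr}-\beta U/2 .
\]
The quantity $C^j_{tr}$ is the increase in $\Phi$ caused by taking $r$ at step $t$. So the sum on the left telescopes to $\Phi(z)-\Phi(Y^{j-1})$. Loads only grow during a pass, and $X(a^\circ)\le1$. So the sum on the right is at most $\eta\sum_{i,r}W_{ir}(z_{ir}+\frac12)$. In each coordinate, $\frac12z^2-z-\frac12=\frac12(z-1)^2-1\ge\frac12(Y^j)^2-1$. Hence
\[
\val(a^j)\ge\val(a^\circ)+\E\Phi(Y^j)-\E\Phi(Y^{j-1})-\eta\overline W-\beta U/2 .
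\]
Averaging over $j$ gives $\val(\bar a)\ge\val(a^\circ)+\E\Phi(Y^J)/J-\eta\overline W-\beta U/2$. The recursion for $Y^j$ gives $(X(\bar a)-1)^+\le Y^J/J$. Since $Y\le\eta Y^2/2+1/(2\eta)$, the penalty in the statement is at most $\E\Phi(Y^J)/J+\eta\overline W/2$. Finally, $\frac32\eta\overline W\le\beta U/2$.
\end{proof}

For work conservation, the plan must also staff nearly all slots. A bonus on every score ensures this.

\begin{proposition}[Near-optimal plan]\label{prop:plan}
For $R$ large and every multiple $L\le T$ of $w$, there is a padded plan $a$ of horizon $L$, computable online in polynomial time, with
\[
\val(a)\ge(1-\xi)L\Gamma-\xi U,\qquad \dfc(a)\le\xi R .
\]
\end{proposition}

\begin{proof}
Add $\mu=2AU/(\xi R)$ to every score. This raises $U$ by at most $\mu R$. Run the passes for the new scores, and let $a$ be the repair of $\bar a$. Let $a^*$ be the plan of Lemma~\ref{lem:benchmark} for the original scores and horizon $L'=\lceil L/(1+\beta)\rceil$. Apply~\eqref{eq:trunc} and Lemmas~\ref{lem:repair}, \ref{lem:padding} and~\ref{lem:passes} to the new scores. In terms of the original $\val$ and $U$, they give
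\[
\val(a)+\mu(k\Lambda L-\dfc(a))\ge\val(a^*)+\mu(k\Lambda L'-\dfc(a^*))-8\beta A(U+\mu R).
\]
Both $k\Lambda(L-L')$ and, for $R$ large, $\dfc(a^*)$ are at most $\beta AR$. Also $10\beta A(U+\mu R)\le\xi U$ by the choice of $\beta$. Thus
\[
\val(a)-\mu\dfc(a)\ge\val(a^*)-\xi U\ge(1-\beta)^2L\Gamma-\xi U .
\]
This gives the value bound. With Lemma~\ref{lem:bounded} it also gives $\mu\dfc(a)\le2AU$.
\end{proof}

\subsection{\Stand, the Work-Conserving Policy}\label{sec:standby}

The policy has three variants, listed in Table~\ref{tab:variants}. Variant I is the main one. The $k$ slots of a task are divided among \emph{lanes} of $k_0$ slots each. The function $h(x)$ will bound the fraction of slots left unstaffed when a fraction $x$ of the servers follow plans.

\begin{table}[ht]
\centering
\caption{The three variants of \Stand.}
\label{tab:variants}
\small
\begin{tabular}{@{}llllll@{}}
\toprule
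Variant & Durations & Mode of the plans & $k_0$ & Standby lists & $h(x)$\\
\midrule
I & independent & averaged & $k$ & yes & $1-x$\\
II & shared & averaged & $1$ & yes & $1-x$\\
III & shared & realized & $k$ & no & $1-\psi_k(x)$\\
\bottomrule
\end{tabular}
\end{table}

In each variant, $h$ is nonincreasing and $1$-Lipschitz. So $1-x-\rho h(x)$ decreases at rate at least $\delta$, and it has a unique root $x^*\in[\delta,1]$. In Variants I and II, $x^*=1$. Given $\varepsilon<\min\{\delta,1/3\}$, choose
\[
G=\Bigl\lceil\frac{\lceil5/\delta\rceil+1}\varepsilon\Bigr\rceil,\quad G_1=\lfloor x^*G\rfloor-\lceil5/\delta\rceil,\quad M=\Bigl\lceil\frac{G+1}\varepsilon\Bigr\rceil,\quad 0<\xi\le\frac{\varepsilon\delta}{16AG}.
\]
Then $x_1:=G_1/G\ge x^*-\varepsilon>0$, and
\begin{equation}\label{eq:margin}
1-x-\rho h(x)\ge5/G\qquad\text{for }0\le x\le x_1 .
\end{equation}

\begin{definition}[\Stand]\label{def:standby}
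Each epoch uses fresh randomness. Number its steps from $0$ and its stages $0,\ldots,M-1$.
\begin{description}
\item[Groups.] Each server independently picks a uniform \emph{group} in $[G]$ and a uniform lane. Group $g\le G_1$ is \emph{active} from stage $g+1$ on. It uses the plan $a^g$ of Proposition~\ref{prop:plan} for the remaining $(M-g-1)\Delta$ steps. In stage $j\ge1$, the \emph{spare} servers $\cS_j$ are those in groups above $m_j=\min\{j,G_1\}$. In stage $0$, use any work-conserving rule.

\item[Proposals.] At step $t$, each server $r$ in an active group $g$ that is not held \emph{proposes}, independently, with probability
\[
a^g_{tr}\Big/\Bigl(1-\sum_{\tau<t}a^g_{\tau r}f_\tau(i(t)-i(\tau))\Bigr),\qquad\text{where }0/0=0 .
\]
In each lane, the $k_0$ highest-scoring proposers, or all of them if there are fewer, are \emph{selected} and assigned to the task.

\item[Standby.] In Variants I and II, the other proposers join the standby list for their lane and for the class of $v_t$. A lane with fewer than $k_0$ proposers takes servers off that list, as far as it lasts. All lists are cleared at the end of each window.

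\item[Holds.] A server that proposes in window $i$ is \emph{held} until the start of window $i+H$. In Variants I and II, if it is assigned in this window, then $H$ is the hold coupled with its actual duration. If it is not, $H$ is a fresh draw from the law of the class. In Variant III, $H=H_t$ for all proposers at step $t$.

\item[Leftover slots.] Slots that are still empty are \emph{leftover}, and go to free spare servers. If there are too few, the policy \emph{gives up}: it uses any work-conserving rule for this task and for the rest of the epoch.
\end{description}
\end{definition}

The proposal probabilities are at most one because $a^g$ is padded. Until the policy gives up, a server in group $g\le G_1$ receives no leftover slot from stage $g$ on, so it is free when it becomes active. After that it receives at most one slot per proposal, and it is free again when its hold ends. Thus all assignments are legal, and \Stand\ is work-conserving. Activating the groups one at a time is what lets an epoch start from any state.

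\section{The Approximation Guarantee}
\label{sec:guarantee}

Let $\gamma_k(\rho)$ be the unique solution in $[0,1]$ of $\gamma=\psi_k(1-\rho+\rho\gamma)$. Since $\psi_k$ is $1$-Lipschitz, $1-\gamma\le1-\gamma_k+\rho(1-\gamma)$, and so
\begin{equation}\label{eq:gammarho}
\gamma_k(\rho)\ge1-\frac{1-\gamma_k}{1-\rho}.
\end{equation}

\begin{theorem}[Guarantee of \Stand]\label{thm:main}
Fix $k$, $\kappa$, $\rho<1$ and $\varepsilon>0$. There is a constant $R_0$ such that the following holds on every $(k,\kappa,\rho)$-instance with $R\ge R_0$. A suitable variant of \Stand\ takes polynomial time per step. From any initial state, its expected reward in an epoch of $T=O(d)$ steps is at least $(\alpha-\varepsilon)\,T\cdot\OPT$, where
\[
\alpha=\begin{cases}\gamma_k&\text{for independent durations,}\\ \max\{1-1/e,\ \gamma_k(\rho)\}&\text{for shared durations.}\end{cases}
\]
\end{theorem}

If $R<R_0$, the problem is a Markov decision process with at most $(V+1)d^{R_0}$ states. An optimal policy is then found in polynomial time by linear programming~\cite[Chapter~9]{puterman}. So the long-run ratio $\alpha-\varepsilon$ is achievable for every $R$.

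We analyze the \emph{ideal process}, in which leftover slots go to an unlimited outside pool and all slots of stage $0$ count as leftover. It never gives up, and it does not depend on the initial state. We couple it with \Stand, so that the two make the same proposals and selections until \Stand\ gives up. Let $\cG$ be generated by all information used by the plans during the epoch, and let
\[
p_{tr}=\frac1G\sum_{g\text{ active at }t}a^g_{tr}.
\]
We use four lemmas, proved in Appendix~\ref{app:rounding}.

\subsection{Independence and Reward}

\begin{lemma}[Independence]\label{lem:indep}
Fix a lane. Given $\cG$, the sets $\{t:r\text{ proposes in this lane at step }t\}$ are independent over $r\in[R]$. Step $t$ belongs to the set of $r$ with probability $(k_0/k)p_{tr}$.
\end{lemma}

\begin{lemma}[Reward]\label{lem:reward}
Let $S_t$ be the total score of the servers selected at step $t$. Then $\E\sum_tS_t\ge\psi_{k_0}(x_1)\min_g\val(a^g)$.
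\end{lemma}

\subsection{The Spare Servers Suffice}

Let $\cB_t$ be the event that, at the start of some step $\tau\le t$ in some stage $j\ge1$, more than $|\cS_j|-k$ leftover slots are in service in the ideal process. Let $\cB=\cB_{T-1}$. Tasks from earlier epochs end before stage $1$, and from then on spare servers are busy only with leftover slots. So outside $\cB_t$, \Stand\ does not give up at or before step $t$.

\begin{lemma}[Shortage is rare]\label{lem:shortage}
$\Pr[\cB]\le G\xi+O(R^{-1/2})$.
\end{lemma}

Scores are unbounded, so we must also check that this rare event carries little reward.

\begin{lemma}[Cost of a shortage]\label{lem:cost}
$\E\sum_tS_t\one[\cB_t]\le AU\Pr[\cB]$.
\end{lemma}

\subsection{Proof of the Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every plan $a^g$ has horizon at least $(1-\varepsilon)T$, and $U\le16T\Gamma/\delta$. Proposition~\ref{prop:plan} therefore gives $\val(a^g)\ge(1-3\varepsilon)T\Gamma$. For $R$ large, Lemma~\ref{lem:shortage} gives $AU\Pr[\cB]\le2AG\xi U\le2\varepsilon T\Gamma$. Scores are nonnegative, so by Lemmas~\ref{lem:reward} and~\ref{lem:cost} the epoch earns at least
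\[
\psi_{k_0}(x_1)(1-3\varepsilon)T\Gamma-2\varepsilon T\Gamma\ \ge\ (\psi_{k_0}(x^*)-6\varepsilon)\,T\Gamma .
\]
In Variant I, $\psi_{k_0}(x^*)=\gamma_k$. In Variant II, it is $1-1/e$. In Variant III, $x^*=1-\rho+\rho\psi_k(x^*)$, so it is $\gamma_k(\rho)$. Since $\Gamma\ge\OPT$, rescaling $\varepsilon$ completes the proof.
\end{proof}

\begin{corollary}[Optional service]\label{cor:optional}
Suppose a task may be given any set of at most $k$ free servers. For fixed $k,\kappa,\varepsilon$, at any load and in either duration model, a polynomial-time policy earns a $\gamma_k-\varepsilon$ fraction of the optimal long-run reward.
\end{corollary}

\begin{proof}
Add $\max\{R_0,\lceil kd/\varepsilon\rceil\}$ servers of score zero. The load is now at most $\varepsilon$, and $k$ of the new servers are always free. Using one of them is the same as leaving a slot empty, so the optional problem is equivalent to the new work-conserving one. Apply Theorem~\ref{thm:main} and~\eqref{eq:gammarho}, and rescale $\varepsilon$.
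\end{proof}

\section{Matching Hardness}
\label{sec:hardness}

\begin{theorem}[Hardness]\label{thm:hard}
Consider instances in which every duration equals $d$, so that $\kappa=1$ and the two duration models coincide.
\begin{enumerate}
\item[(a)] For every $k$ and $\varepsilon>0$, there is a $\rho<1$ such that approximating $\OPT$ within $\gamma_k+\varepsilon$ is NP-hard at load at most $\rho$, even with scores in $\{0,1\}$.
\item[(b)] There is an absolute constant $c>0$ such that, for every $k$ and $\rho>0$, approximating $\OPT$ within $1-c/\sqrt k$ is NP-hard at load at most $\rho$.
\end{enumerate}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized policy with polynomial time per step earns these fractions of $t\cdot\OPT$ in its first $t$ steps, for all $t$ beyond a polynomial in the input size.
\end{theorem}

Some bound on $t$ is necessary, since otherwise a policy could spread an exhaustive search over exponentially many steps. \Stand\ meets its ratio, up to a further $\varepsilon$, for all $t\ge T/\varepsilon$.

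We need the multi-coverage gap of~\cite{feige,bfgg,bff}, with a budget that is a constant fraction of the sets. Appendix~\ref{app:cover} proves this form by their method. For a family $F$ of sets, let $Z_F$ be the number of sets of $F$ that contain a uniformly random element.

\begin{lemma}[Coverage gap]\label{lem:cover}
For every $k$ and $\varepsilon>0$ there are constants $Q\ge2$ and $B$ with the following property. Consider systems of $R=QK$ sets, in which each set contains a $k/K$ fraction of the elements and each element lies in at most $B$ sets. Even if $K$ exceeds any given constant, it is NP-hard to distinguish:
\begin{description}
\item[Yes.] Some $F$ with $|F|=K$ has $Z_F\equiv k$.
\item[No.] Every $F$ with $|F|\le2K$ has $\frac1k\E\min\{k,Z_F\}\le\psi_k(|F|/K)+\varepsilon$.
\end{description}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a set system, create one server per set. Let $d=\lfloor(R-K)/k\rfloor$ and $\lambda=d^{-2}$. A task arrives at every step. It is a \emph{query} with probability $\lambda$, and a \emph{background} task otherwise. The load is $kd/R\le1-1/Q$, and no task is ever dropped. Below, $o(1)$ refers to $K\to\infty$.

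\emph{Part (a).} A query is a uniform element. It has score one on the sets that contain it, and all other scores are zero.

In the Yes case, staff background tasks from outside $F$. This is always possible because $R-K\ge kd$. Give a query its $k$ sets in $F$ if no query arrived in the previous $d-1$ steps, and otherwise treat it as background. This earns $(1-o(1))\lambda k$ per step.

In the No case, exactly $k(d-1)$ servers are busy at every step $t\ge d$, under every policy. So fewer than $K+2k$ are free, and the free set is independent of $v_t$. The expected reward of such a step is at most $\lambda k(\gamma_k+\varepsilon+o(1))$. Rescaling $\varepsilon$ gives (a).

\emph{Part (b).} Use the set system of Lemma~\ref{lem:cover} with parameters $1$ and $1/20$, so that $Q$ and $B$ are absolute constants. A query is now a $k$-tuple of independent uniform elements. It has score one on each set that contains one of them. A background task has score $\lambda k(d-1)/(2K)$ on every set. Add servers of score zero until the load is at most $\rho$.

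In the Yes case, the entries of a query lie in $k$ different sets of $F$ with probability at least $1-k^2/K$. The policy above earns $(1-o(1))\lambda k$ per step from queries and $(1-o(1))\lambda k(Q-1)/2$ from background tasks. The total is $(1-o(1))\lambda k(Q+1)/2$.

In the No case, spread each background score evenly over the next $d-1$ steps, during which its server is unavailable. Let $F$ be the family of free sets at some step. Let $Z$ be a sum of $k$ independent copies of $Z_F$, so that $\E Z=k|F|/K$. The expected reward charged to this step is at most
\[
\lambda\,\E\min\{k,Z\}+\frac{\lambda k(QK-|F|)}{2K}=\frac\lambda2\bigl(k(Q+1)-\E|Z-k|\bigr).
\]
It remains to show that $\E|Z-k|=\Omega(\sqrt k)$. If $|F|/K\notin[0.9,1.1]$, then $\E|Z-k|\ge k/10$. Otherwise $\Pr[Z_F=0]\ge e^{-1.1}-1/20\ge1/4$, and so $\Var Z_F\ge1/5$. Then $\tilde Z=Z-\E Z$ has $\E\tilde Z^2\ge k/5$ and $\E\tilde Z^4\le3k^2B^4$. By H\"older's inequality,
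\[
\E|Z-k|\ge\tfrac12\E|\tilde Z|\ge\tfrac12(\E\tilde Z^2)^{3/2}(\E\tilde Z^4)^{-1/2}=\Omega(\sqrt k).
\]

\emph{Policies.} In both parts, the No bound holds for the total reward of the first $t$ steps, up to an additive $O(\lambda kd)$. Rewards per step are bounded, and the gap is inverse polynomial. Polynomially many simulations of a policy as in the statement would therefore distinguish the two cases.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Without mean-field scaling, the number of servers per task determines how closely an efficient policy can approach the optimum. The threshold is exactly $\gamma_k$ for single-server tasks, deterministic durations and independent durations. For shared random durations the loss is of order $1/\sqrt k$ at every fixed load. In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the 83\% observed in~\cite{lag} for $k\le3$ cannot be a worst-case guarantee of any efficient policy.

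Three questions remain. The first is whether $\gamma_k$ is also achievable for shared random durations at high load, where a standby server falls out of step with the task it proposed to. The second is whether Assumption~\ref{assum:scale} can be removed. The third is whether a policy as simple as \Lag\ can reach the threshold.

\appendix

\section{Deferred Proofs for Fractional Plans}\label{app:plans}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
The capacity constraints remain true after the horizon, because $\bar F_t$ and $f_t$ are nonincreasing on nonnegative arguments. For a feasible plan, sum them over the first $T+d$ steps. Given $\cF_t$, the coefficient of $a_{tr}$ has mean $\E[D_{v_t}\mid v_t]\ge d/(2\kappa)$. So $\E\sum_ta_{tr}\le2\kappa(T+d)/d\le A$.

For a padded plan, sum over the first $I+\Delta/w+1$ windows. By~\eqref{eq:hold}, each coefficient has conditional mean at least $d/(2\kappa w)$. So $\E\sum_ta_{tr}\le2\kappa(T+\Delta+w)/d\le2\kappa(2M+3)\le A$.

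Finally,~\eqref{eq:dual} and~\eqref{eq:dualvalue} with $\theta=1$ give
\[
\val(a)\le kT\sum_v\lambda_v\ell_v+A\sum_rq_r+T\sum_{v,r}\lambda_vy_{vr}\le AU .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:benchmark}]
We give one plan for each term in the definition of $\Gamma$.

\emph{A plan from a near-optimal policy.} Draw durations for all tasks, including dropped ones. Cut time into intervals of $L$ steps. For some work-conserving policy, some interval has expected reward at least $(1-\beta)L\cdot\OPT$. Number its steps from $0$, and let $\cF_t$ refer to this interval only. Let $\chi_{tr}$ indicate that $r$ is assigned at step $t$, and set $a^*_{tr}=\E[\chi_{tr}\mid\cF_t]$. This plan has the same expected reward as the interval.

On every path, at most one $\tau\le t$ has $\chi_{\tau r}=1$ and a duration of $r$ greater than $t-\tau$. Take the expectation of this inequality given all types in the interval, and in realized mode also given all pairs $(D_\tau,H_\tau)$. The decision $\chi_{\tau r}$ precedes all later tasks, and it precedes the durations of task $\tau$, which depend only on $v_\tau$. The result is $\sum_{\tau\le t}a^*_{\tau r}\bar F_\tau(t-\tau)\le1$.

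The deficit is $k$ times the expected number of dropped tasks. The number of busy servers at any step is at most the number that would be busy if no task were dropped. That is a sum of independent variables in $[0,k]$, with mean at most $\rho R$ and hence variance at most $kR$. By Chebyshev's inequality, an arrival is dropped with probability at most $kR/(\delta R-k)^2=O(1/R)$. Since $k\Lambda L\le AR$, the deficit is $O(1)$.

\emph{A plan from the static LP.} Let $b$ be optimal for $U(1)$, and set
\[
a'_{tr}=\frac\delta8\,b_{v_tr}\,\one\Bigl[\sum_{\tau<t}b_{v_\tau r}\le2\Bigr].
\]
Then $\sum_ta'_{tr}\le3\delta/8$. The indicator is independent of $v_t$ and has mean at least $1/2$, so $\val(a')\ge\delta UL/(16T)$. At an arrival, spread the remaining mass $k-\sum_ra'_{tr}$ evenly over all servers, provided that
\[
\frac kR\Bigl(1+\sum_{\tau<t}\bar F_\tau(t-\tau)\Bigr)\le1-\frac\delta2 .
\]
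The spread mass never occupies more than $1-\delta/2$ of a server, so the combined plan is feasible. The terms $\frac kR\bar F_\tau(t-\tau)$ are independent and lie in $[0,k/R]$, and their means sum to at most $\rho$. So the condition fails with probability $O(1/R)$, and the deficit is again $O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:padding}]
Let $\sigma(u)=\lfloor(1+\beta)u\rfloor$. This maps $\{0,\ldots,L'-1\}$ injectively into $\{0,\ldots,L-1\}$. Let $a$ be the plan that runs $a^*$ on the steps $\sigma(0),\sigma(1),\ldots$ and is zero elsewhere. Arrivals are i.i.d., so $\val(a)=\val(a^*)$. Also $\E\sum_ta_{tr}\le A$ by Lemma~\ref{lem:bounded}.

Call a duration $D$ \emph{short} if $w>1$ and $D<3w/\beta$. Let $u<u'$ and $j=i(\sigma(u'))-i(\sigma(u))$. If $D\le u'-u$ and $D$ is not short, then $N(D)\le j$. This is clear for $w=1$. For $w>1$, we have $\sigma(u')-\sigma(u)>(1+\beta)D-1\ge D-1+3w$, and hence $j>(D-1)/w+2>N(D)$. Consequently
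\[
\one[H>j]\le\one[D>u'-u]+\one[N(D)>j,\ D\text{ short}]+\one[N(D)\le j<H].
\]
For the task at step $\tau$, let $\phi_\tau(j)$ be the sum of the last two terms in realized mode, and its expectation given $v_\tau$ in averaged mode. Let $|\phi_\tau|=\sum_{j\ge0}\phi_\tau(j)$. A short duration has $N(D)\le4/\beta$. By Assumption~\ref{assum:scale}, it occurs with probability at most $3\kappa/(\beta\nu)$. With~\eqref{eq:hold},
\[
\E\bigl[\,|\phi_\tau|\bigm|\cF_\tau\bigr]\le\frac{12\kappa}{\beta^2\nu}+\frac3\nu\le\beta^3,\qquad\text{so}\qquad\E\sum_\tau a_{\tau r}|\phi_\tau|\le A\beta^3 .
\]
Since $a^*$ is feasible, at every step $t$ in the range of $\sigma$ we have
\begin{equation}\label{eq:excess}
a_{tr}+\sum_{\tau<t}a_{\tau r}f_\tau(i(t)-i(\tau))\le1+\sum_{\tau<t}a_{\tau r}\phi_\tau(i(t)-i(\tau)).
\end{equation}
This bounds the truncation of $a$ in two ways. First, $e_{tr}\le\sum_{\tau<t}a_{\tau r}|\phi_\tau|$, and the right side is independent of $v_t$. So $\E[y_{v_tr}e_{tr}]\le A\beta^3\sum_v\lambda_vy_{vr}$. Second, apply~\eqref{eq:excess} at the last such step of each window, and use~\eqref{eq:trunc}. A window with no such step has no truncation. This gives $\sum_te_{tr}\le\sum_\tau a_{\tau r}|\phi_\tau|$. By~\eqref{eq:dualvalue} with $\theta=\beta^2$,
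\[
\E\sum_{t,r}(q_r+y_{v_tr})e_{tr}\le A\beta^3\sum_r\Bigl(q_r+T\sum_v\lambda_vy_{vr}\Bigr)\le\beta AU .
\]
Now apply Lemma~\ref{lem:repair}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
Give each pass its own seed at each step. Write $C^j_{tr}=\sum_iW_{ir}c_i$, where $0\le c_i\le JT+1$. Rare types can make $W_{ir}$ very large, so we condition on them:
\[
P^j_{tr}=q_r\sum_i\E[c_i\mid\cF_t]+\sum_{\tau\le t}y_{v_\tau r}\E[c_{i(\tau)}\mid\cF_t]+\sum_{\tau>t}\sum_v\lambda_vy_{vr}\E[c_{i(\tau)}\mid\cF_t,\,v_\tau=v].
\]
Estimate each conditional expectation from $n$ independent samples. One sample completes the current history with simulated tasks and seeds, fixing $v_\tau=v$ where required. It then continues passes $1,\ldots,j-1$ along that path to obtain $Y^{j-1}$. These samples use the step-$t$ seed of pass $j$, on which $C^j_{tr}$ does not depend.

Each estimate has conditional mean absolute error at most $(JT+1)/\sqrt n$. The coefficients above sum to $\E[\sum_iW_{ir}\mid\cF_t]$. So the total expected error of a pass is at most $T\overline W(JT+1)/\sqrt n$. This is at most $\beta U/2$ for some $n=O(T^4)$.

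Running passes $1,\ldots,j$ on one path takes polynomially many runs of passes $1,\ldots,j-1$, and polynomial further work. The recursion has constant depth $J$, so the total time is polynomial.
\end{proof}

\section{Deferred Proofs for the Approximation Guarantee}\label{app:rounding}

All statements in this appendix concern the ideal process.

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
In Variant III, the proposals of a server are a function of $\cG$, its own group and its own coins. Independence follows.

In Variants I and II, condition on $\cG$ and on all groups and lanes. Here $\cG$ contains no durations. Every hold lasts at least to the end of its window. So the proposals and assignments within a window do not depend on the durations drawn in that window. The proposers assigned in one lane and window receive independent durations. In Variant I this is the model, and in Variant II they serve different tasks. Each serves a task in the class of the task it proposed to, or else it draws a fresh hold from that class.

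Thus, given the past and the assignments of the window, the holds in the lane are independent, and the hold for a proposal at step $t$ has the law of $H_{v_t}$. The lane therefore has the same law as a system in which each server draws its own fresh hold after each proposal. In that system the servers are independent, and the law of each depends only on its own group and lane. Since groups and lanes are chosen independently, independence holds given $\cG$ alone.

For the marginals, condition on $\cG$ and on the lane and group $g$ of server $r$. Suppose that it proposes at each $\tau<t$ with probability $a^g_{\tau r}$. The events that it is held at step $t$ by a proposal at step $\tau$ are disjoint, with probabilities $a^g_{\tau r}f_\tau(i(t)-i(\tau))$. So it proposes at step $t$ with probability $a^g_{tr}$. Averaging over groups and lanes gives $(k_0/k)p_{tr}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reward}]
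A sum $Z$ of independent Bernoulli variables is smaller in convex order than a Poisson variable of the same mean (see~\cite[Lemma~2.2]{bff}). Hence
\begin{equation}\label{eq:poisson}
\E\min\{k_0,Z\}\ge k_0\,\psi_{k_0}(\E Z/k_0).
\end{equation}
Condition on $\cG$, and fix a step and a lane. Let $Z(u)$ count the proposers with score greater than $u$. The selected score is $\int_0^\infty\min\{k_0,Z(u)\}\,du$. By Lemma~\ref{lem:indep},~\eqref{eq:poisson} applies and $\E Z(u)\le k_0x_1$. By concavity, the integrand has mean at least $\E Z(u)\,\psi_{k_0}(x_1)/x_1$. Integrating, and summing over lanes and steps,
\[
\E\sum_tS_t\ge\frac{\psi_{k_0}(x_1)}{x_1}\,\E\sum_{t,r}s_{v_tr}p_{tr}=\frac{\psi_{k_0}(x_1)}{G_1}\sum_{g\le G_1}\val(a^g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shortage}]
Write $X\lesssim X'$ if $\E(X-X')^+=O(\sqrt R)$. Let $z_t$ be the number of leftover slots at step $t$, and let $x(t)$ be the fraction of groups that are active. At an arrival, let $u_t=kx(t)-\sum_rp_{tr}\ge0$, and otherwise let $u_t=0$. By Proposition~\ref{prop:plan}, $u:=\sum_tu_t$ has $\E u=\frac1G\sum_g\dfc(a^g)\le\xi R$.

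\emph{Step 1: One window and class.} Let $C$ be the set of steps of one window at which a task of one class arrives. We claim that
\begin{equation}\label{eq:leftover}
\sum_{t\in C}z_t\ \lesssim\ \sum_{t\in C}\bigl(k\,h(x(t))+u_t\bigr).
\end{equation}
Condition on $\cG$, and recall that a server proposes at most once per window.

In Variants I and II, fix a lane. Its standby list is a queue that starts empty, receives the proposals, and has $k_0$ services at each step of $C$. The leftover slots are the unused services. Their number is the maximum, over initial segments $C'$ of $C$, of $k_0|C'|$ minus the number of proposals in $C'$. By Lemma~\ref{lem:indep}, this difference has mean $\frac{k_0}k\sum_{t\in C'}(k\,h(x(t))+u_t)$, which is largest for $C'=C$. Now symmetrize the independent servers with random signs. The signed counts over initial segments are partial sums of a simple random walk of at most $R$ steps. By Doob's inequality, the largest deviation from the mean has expectation at most $4\sqrt R$. Summing over lanes gives~\eqref{eq:leftover}.

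In Variant III, $z_t=(k-Z_t)^+$, where $Z_t$ is the number of proposers. By~\eqref{eq:poisson} and the Lipschitz property of $\psi_k$, its mean is at most $k\,h(x(t))+u_t$. Changing the proposals of one server changes $\sum_{t\in C}z_t$ by at most one. By the Efron--Stein inequality the variance is at most $R$, which gives~\eqref{eq:leftover}.

\emph{Step 2: Leftover slots in service.} Give each leftover slot the hold coupled with its duration. Fix a window $i$ in a stage $j\ge1$. Let $O_i$ count the leftover slots from steps $t$ with $i(t)\le i$ whose hold exceeds $i-i(t)$. This includes every leftover slot in service during window $i$. For these steps, let $\pi_t=\Pr[H_{v_t}>i-i(t)\mid v_t]$.

The durations at step $t$ are drawn after $z_t$ is determined. So $O_i-\sum_t\pi_tz_t$ is a sum of martingale differences, with second moment at most $k^2\Lambda T=O(R)$. The weight $\pi_t$ depends only on the window and the class of step $t$, and the number of such pairs is bounded by a constant. Also $\pi_t=0$ unless $t$ lies in stage $j-1$ or $j$. There $x(t)\ge(m_j-2)/G$, so $h(x(t))\le h(m_j/G)+2/G$. By~\eqref{eq:leftover},
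\[
O_i\ \lesssim\ \sum_t\pi_tz_t\ \lesssim\ k\min\Bigl\{1,\ h\Bigl(\frac{m_j}G\Bigr)+\frac2G\Bigr\}\sum_t\pi_t+u .
\]
The $\pi_t$ are independent and lie in $[0,1]$. By~\eqref{eq:hold}, their sum has mean at most $w\sum_v\lambda_v\E[H_v]\le(1+\beta)\rho R/k$. Since $\beta\le1/G$,
\[
O_i\ \lesssim\ R\Bigl(\rho\,h\Bigl(\frac{m_j}G\Bigr)+\frac3G\Bigr)+u .
\]

\emph{Step 3: Comparison with the spare servers.} The size $|\cS_j|$ is binomial with mean $R(1-m_j/G)$. By~\eqref{eq:margin}, $O_i+k-|\cS_j|\lesssim u-2R/G$. Markov's inequality gives $\Pr[u>R/G]\le G\xi$. It also shows that the event $\{u\le R/G,\ O_i+k>|\cS_j|\}$ has probability $O(R^{-1/2})$. A union bound over the $I$ windows completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $(\ell,q,y)$ be optimal for $U(1)$. By~\eqref{eq:dual},
\[
S_t\le k\ell_{v_t}+\sum_ry_{v_tr}+\sum_rq_r\one[r\text{ is selected at }t].
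\]
The event $\cB_t$ is contained in $\cB$ and is determined before the arrival at step $t$. So the first two terms contribute at most $\Pr[\cB]\,T\sum_v\lambda_v(k\ell_v+\sum_ry_{vr})$.

For the third term, call a selection \emph{long} if its duration exceeds $d/(2\kappa)$. The duration is drawn after the selection. By Assumption~\ref{assum:scale}, it is long with conditional probability at least $1/2$. A server has at most $1+2\kappa T/d\le A/2$ long selections in an epoch. Hence
\[
\sum_t\Pr[\cB_t,\ r\text{ is selected at }t]\le2\,\E\bigl[\one[\cB]\cdot\#\{\text{long selections of }r\}\bigr]\le A\Pr[\cB].
\]
The lemma follows from~\eqref{eq:dualvalue}.
\end{proof}

\section{Deferred Proof of the Coverage Gap}\label{app:cover}

We use the hardness of Label Cover~\cite{almss,raz}, in its regular form~\cite{feige}. An instance is a biregular bipartite graph on $X\cup Y$, with a map $\pi_{xy}:[Q]\to[Q']$ on each edge. A labeling satisfies an edge if $\pi_{xy}$ sends the label of $x$ to the label of $y$. For every $\sigma>0$ there are constants $Q,Q'$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a $\sigma$ fraction can.

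\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Choose $n>k$ with $-\frac nk\ln(1-\frac kn)\le1+\varepsilon/6$. Let $C=6n/\varepsilon$ and $\sigma=\varepsilon/(3n^2C^2)$. Replacing each vertex of $X$ by equally many copies preserves regularity and the satisfiable fraction. So we may assume that each $y$ has at least $n$ neighbors and that $K=|X|$ is large.

An element consists of a vertex $y$, an ordered tuple $(x_1,\ldots,x_n)$ of distinct neighbors of $y$, and a map $z$ from $[Q']$ to the $k$-subsets of $[n]$. There is a set for each $(x,a)\in X\times[Q]$. It contains the element if, for some $i$, we have $x=x_i$ and $i\in z(\pi_{xy}(a))$. The system has polynomial size. Each element lies in at most $B=nQ$ sets. By regularity, each set contains a fraction $\frac nK\cdot\frac kn=\frac kK$ of the elements.

If a labeling satisfies all edges, take the $K$ sets that it names. An element lies in exactly those indexed by $z(\text{label of }y)$, so $Z_F\equiv k$.

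Now suppose that at most a $\sigma$ fraction of the edges can be satisfied, and let $|F|\le2K$. Write $F_x=\{a:(x,a)\in F\}$. A tuple \emph{clashes} if the images $\pi_{x_iy}(F_{x_i})$ and $\pi_{x_{i'}y}(F_{x_{i'}})$ meet for some $i\ne i'$. By Markov's inequality, some $|F_{x_i}|$ exceeds $C$ with probability at most $2n/C=\varepsilon/3$.

Let $p$ be the probability that two distinct random neighbors of a random $y$ have lists of size at most $C$ whose images meet. Label each $x$ uniformly from $F_x$, or arbitrarily if $F_x$ is empty. Label each $y$ with the image of the label of a random neighbor. This satisfies an expected fraction at least $p/(2C^2)$ of the edges, so $p\le2C^2\sigma$. A union bound over pairs shows that a random tuple clashes with probability at most $2\varepsilon/3$.

Fix a tuple that does not clash, and let $m=\sum_i|F_{x_i}|$. Each $b\in[Q']$ is the image of $m_b$ of these labels, all at a single position $i$. Hence $Z_F=\sum_bm_b\zeta_b$, where the $\zeta_b$ are independent Bernoulli variables of mean $k/n$. Each $m_b\zeta_b$ is larger than $\Bin(m_b,k/n)$ in convex order. Also $\Bin(m,k/n)$ is stochastically smaller than $\Poi(-m\ln(1-k/n))$. Averaging over $z$,
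\[
\tfrac1k\E\min\{k,Z_F\}\le\psi_k\bigl((1+\varepsilon/6)\,m/n\bigr).
\]
Over a random tuple, $m/n$ has mean $|F|/K\le2$. By Jensen's inequality and the Lipschitz property, the right side has mean at most $\psi_k(|F|/K)+\varepsilon/3$. Clashing tuples add at most $2\varepsilon/3$.
\end{proof}

\end{document}
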